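\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}

\newenvironment{proof}{\noindent\textbf{Proof.}}{\hfill$\blacksquare$\bigskip}

\newcommand{\items}{\mathcal{M}}

\begin{document}

\title{The Residual Maximin Share with EFX and EFL:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Feige showed that when indivisible goods are divided among agents with monotone valuations, every agent can get her {\em residual maximin share} (RMMS) in a partial allocation that is EFX, and also in a full allocation that is EFL. We derive both results from one extremal partial allocation and one exchange lemma. The extremal allocation is itself RMMS and EFX. It becomes a full EFL allocation when its leftover items are handed to distinct unenvied agents. The proof is self-contained, and invokes neither Hall's theorem nor the envy-cycle elimination algorithm.
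\end{abstract}

\section{Introduction}

A finite set $\items$ of indivisible items is to be divided among agents $1, \ldots, n$. Throughout, the valuation $v_i$ of agent $i$ is normalized ($v_i(\emptyset) = 0$) and monotone ($S \subseteq T$ implies $v_i(S) \le v_i(T)$). In a {\em partial allocation} ${\mathcal A} = (A_0, A_1, \ldots, A_n)$, which is a partition of $\items$ into possibly empty sets, agent $i$ holds the bundle $A_i$ and the items of $A_0$ are {\em free}. The allocation is {\em full} if no item is free.

We seek allocations that are fair in two senses at once. Each agent should have little envy towards the others, as expressed by the notions EFX and EFL (defined in Section~\ref{sec:preliminary}). Each agent should also get at least the following share, introduced by Feige~\cite{Fei25}.

\begin{definition}
\label{def:RMMS}
The {\em residual maximin share} $RMMS(\items, v, n)$ is the largest $t$ with the following property. Whenever $k$ bundles of $v$-value below $t$ are removed from $\items$, where $0 \le k < n$, what remains can be partitioned into $n-k$ bundles of $v$-value at least $t$.
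\end{definition}

Write $t_i = RMMS(\items, v_i, n)$. A partial or full allocation is an {\em RMMS-allocation} if $v_i(A_i) \ge t_i$ for all $i$. The main results of~\cite{Fei25} (Observation~7 and Corollary~8 there) are that some partial RMMS-allocation is EFX, and that some full RMMS-allocation is EFL. We give a simpler proof of both. We prove the first with two additional properties, familiar from~\cite{CKMS21}, which make the second immediate.

\begin{theorem}
\label{thm:EFX}
For any $n$ normalized monotone valuations, some partial RMMS-allocation is EFX. It can be chosen so that no agent envies $A_0$, and so that there are fewer free items than unenvied agents.
\end{theorem}

\begin{corollary}
\label{cor:EFL}
For any $n$ normalized monotone valuations, some full RMMS-allocation is EFL.
\end{corollary}

The proof in~\cite{Fei25} runs three procedures in sequence. The first is a lone divider algorithm. Each of its rounds divides and trims the free items, and then upgrades a served agent, or allocates by a perfect matching, or allocates by a smaller matching obtained from Hall's theorem. Agents of share~0 need separate care in it. The second procedure lets agents trade their bundles for single free items. The third is the envy-cycle elimination algorithm of~\cite{LMMS04}.

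We replace all three by a single choice: a partial allocation of maximum welfare subject to two conditions, with ties broken in favor of fewer free items. One lemma says that agents cannot exchange their bundles for certain better sets. Were any assertion of Theorem~\ref{thm:EFX} false, there would be such an exchange, involving one agent or found along cycles of a directed graph. Shares of value~0 are not a special case. EFL is never maintained as an invariant, and is checked only once, at the end. The proofs are in Section~\ref{sec:proofs}.

\section{Preliminaries}
\label{sec:preliminary}

We abbreviate $S \cup \{e\}$ to $S + e$, and $S \setminus \{e\}$ to $S - e$. Given a partial allocation, agent $i$ {\em envies} a set $S$ if $v_i(S) > v_i(A_i)$. Agent $j$ is {\em unenvied} if no agent envies $A_j$.

\begin{definition}
A partial allocation is {\em EFX}~\cite{CKM19} if no agent envies a strict subset of any agent's bundle. It is {\em EFL}~\cite{BBKN18} if for all agents $i$ and $j$ with $|A_j| \ge 2$, there is an item $e \in A_j$ such that $i$ envies neither $\{e\}$ nor $A_j - e$.
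\end{definition}

We need one fact about directed graphs. Loops are allowed, and count as cycles.

\begin{observation}
\label{obs:graph}
Suppose that every vertex of a finite nonempty directed graph has an outgoing arc. Then there is a nonempty set $C$ of vertices such that no arc leaves $C$, and every vertex of $C$ lies on a cycle.
\end{observation}

\begin{proof}
Take a smallest nonempty set $C$ that no arc leaves. For $j \in C$, the vertices reachable from $j$ in one or more steps form a nonempty subset of $C$ that no arc leaves. This subset is therefore $C$, and so it contains $j$.
\end{proof}

\subsection{Additional related work}

The algorithm of~\cite{Fei25} adapts that of Akrami and Rathi~\cite{AR25}, who combined EFX with $\frac{2}{3}$ of the maximin share for additive valuations. The later paper~\cite{AFM26}, which incorporates~\cite{Fei25}, states the two results as its Proposition~1.1 and proves them by the same route. We take from this line of work conditions (a) and (b) of Section~\ref{sec:extremal}, which are essentially the invariants of its algorithm, as well as the step of trimming the parts of a divider's partition.

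Letting an unserved agent divide the free items is the lone divider method of Steinhaus and Kuhn~\cite{Kuh67}. It relies on the existence of a nonempty {\em envy-free matching}~\cite{AS22}. Such a matching appears in our proof too, but we read it off Observation~\ref{obs:graph}, which we need for the leftover items anyway. The connection between matchings and strongly connected components is classical~\cite{DM58}, and rotating bundles along a cycle is the basic move of~\cite{LMMS04}.

Chaudhury, Kavitha, Mehlhorn and Sgouritsa~\cite{CKMS21} obtained Theorem~\ref{thm:EFX} without the RMMS guarantee. Minimal envied sets, the objective of welfare followed by the number of allocated items, and the comparison between free items and unenvied agents are their ideas. The last part of our proof of Theorem~\ref{thm:EFX} is a compact form of their argument (see also the Pareto-improvable cycles of~\cite{BCFF22}). We do not claim the two additional properties as a new result, since they can also be obtained by applying the update rules of~\cite{CKMS21} to the allocation of~\cite{Fei25}.

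\section{Proofs}
\label{sec:proofs}

\subsection{An extremal partial allocation}
\label{sec:extremal}

Given a partial allocation, call agent $i$ {\em poor} if $v_i(A_i) < t_i$. Say that $i$ {\em wants} a set $S$ if
\[
v_i(S) \ge t_i \quad \text{and} \quad v_i(S) > v_i(A_i).
\]
A set is {\em wanted} if some agent wants it. A wanted set is {\em minimal} if no agent wants a strict subset of it. Every wanted set contains a minimal one, and every superset of a wanted set is wanted. An agent whose value does not decrease does not start to want new sets.

A partial allocation is {\em admissible} if:
\begin{enumerate}
\item[(a)] no strict subset of any of $A_1, \ldots, A_n$ is wanted;
\item[(b)] poor agents hold no items, and want none of $A_1, \ldots, A_n$.
\end{enumerate}

Leaving all items free is admissible, as the empty set is never wanted. Fix an admissible ${\mathcal A}$ that maximizes the welfare $\sum_{i=1}^n v_i(A_i)$ and, subject to this, minimizes $|A_0|$. Unless stated otherwise, the terms free, poor, wanted and minimal refer to this ${\mathcal A}$.

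\begin{lemma}
\label{lem:exchange}
Let $C$ be a nonempty set of agents, and for each $i \in C$ let $S_i$ be a minimal set that $i$ wants. Suppose that these sets are disjoint from each other and from the bundles of the agents outside $C$. Then some poor agent outside $C$ wants one of the sets $S_i$.
\end{lemma}

\begin{proof}
Give each $i \in C$ the set $S_i$ instead of $A_i$, and declare free all items that nobody holds. The agents of $C$ strictly gain and end up not poor, and the other agents keep their bundles. So the welfare grows, and the new partial allocation cannot be admissible. Nobody wants a set that she did not want before. Hence (a) still holds, as the sets $S_i$ are minimal. Thus (b) fails, which can happen only if a poor agent outside $C$ wants some $S_i$.
\end{proof}

Taking $C$ to be a single agent, we get:
\begin{equation}
\text{Every minimal set contained in $A_0$ is wanted by a poor agent.} \tag{$*$}
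\end{equation}

Given sets $B_j$ indexed by a set $K$ of agents, their {\em graph} has vertex set $K$, and an arc $j \to i$ whenever $i$ wants $B_j$. To {\em rotate} a cycle of this graph is to pass the set of each agent on the cycle to the next agent, who wants it.

\subsection{RMMS and EFX: proof of Theorem~\ref{thm:EFX}}

\begin{proof}
{\em No agent is poor.} Suppose that the set $K$ of poor agents is nonempty, and let $p \in K$. Being poor, $p$ wants exactly the sets that she values at $t_p$ or more. By (b), $A_0$ is what remains of $\items$ after removing $n - |K|$ bundles that she values below $t_p$. By Definition~\ref{def:RMMS}, $A_0$ splits into $|K|$ wanted sets. Pick a minimal set inside each of them. Index these minimal sets as $B_j$, $j \in K$, so that as many agents $j$ as possible want their own set $B_j$.

By $(*)$, every vertex in the graph of these sets has an outgoing arc. Let $C$ be as in Observation~\ref{obs:graph}. Every $j \in C$ wants $B_j$, for otherwise rotating a cycle through $j$ would give a better indexing. As no arc leaves $C$, no poor agent outside $C$ wants any $B_j$ with $j \in C$. This contradicts Lemma~\ref{lem:exchange}.

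Hence ${\mathcal A}$ is a partial RMMS-allocation, and wanting a set is the same as envying it. Now (a) says that ${\mathcal A}$ is EFX. By $(*)$, $A_0$ contains no minimal set, so no agent envies $A_0$.

\medskip
{\em There are few free items.} Let $U$ be the set of unenvied agents, and suppose that $|A_0| \ge |U|$. Pick distinct free items $e_j$ for $j \in U$. Each set $A_j + e_j$ is wanted. Otherwise none of its subsets would be wanted, and adding $e_j$ to $A_j$ would preserve admissibility and reduce $|A_0|$ without lowering the welfare.

So we can pick a minimal set $B_j$ for every agent $j$, inside $A_j + e_j$ if $j \in U$, and inside $A_j$ if $j \notin U$. These $n$ sets are disjoint. Every vertex of their graph has an outgoing arc, so there is a cycle. Rotating it offers each agent on the cycle a minimal set that she wants, and uses no item held by an agent off the cycle. As no agent is poor, this contradicts Lemma~\ref{lem:exchange}.
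\end{proof}

\subsection{RMMS and EFL: proof of Corollary~\ref{cor:EFL}}

\begin{proof}
Take the partial allocation of Theorem~\ref{thm:EFX}, and give its free items to distinct unenvied agents. No agent's value decreases, so we get a full RMMS-allocation, and sets that nobody envied remain unenvied. For an enlarged bundle $A_j + e$, nobody envies $A_j$, and nobody envies $\{e\} \subseteq A_0$. For an unchanged bundle $A_j$ with at least two items, take any $e \in A_j$. Both $\{e\}$ and $A_j - e$ are strict subsets of $A_j$, so nobody envies them. Thus the allocation is EFL.
\end{proof}

\section{Discussion}

Definition~\ref{def:RMMS} is used only once, to find as many disjoint wanted sets of free items as there are poor agents. The rest of the proof is valid for arbitrary thresholds $t_i$.

The consequences that~\cite{Fei25} draws by comparing the RMMS with other shares follow as before. In particular, both allocations give each agent her minimum EFX share and, if valuations are additive, at least $\frac{2}{3}$ of her maximin share. The allocation of Theorem~\ref{thm:EFX} cannot in general be made full, because monotone valuations need not admit any full EFX allocation~\cite{AMM26}.

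\subsection{Computational aspects}

Our proof concerns existence, and we claim no efficient algorithm. The proof in~\cite{Fei25} does not give a polynomial time algorithm either. However, its last two procedures complete an arbitrary partial EFL allocation in strongly polynomial time, whereas our one-step completion relies on the additional properties in Theorem~\ref{thm:EFX}. For integer additive valuations and a fixed number of agents, a full RMMS-allocation that is EFL can be found in pseudo polynomial time~\cite{AAM26}.

\end{document}
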